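\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\EV}{\mathscr{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\wh}{\widehat}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1.}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\begin{center}
{\Large\bf Optimal rank inference on the boundary of extreme value copula models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Key Words: dependence function; extreme value copula; boundary problem;
minimax theory; multivariate rank statistics; tail dependence.

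\vskip3mm
\noindent{\bf Abstract.} We study inference at and near independence in the class of all
$d$-variate extreme value copulas, with unknown marginals and no smoothness assumption. An
explicit integral gives the minimax rate for the joint tail dependence coefficient
throughout the class. This rate ranges from $n^{-1/2}$, through $(n\log n)^{-1/2}$, to
$n^{-(d-1)/d}$, and a single rank estimate attains it. A studentized version has a $\chi^2$
limit, uniformly on the boundary where the coefficient vanishes. Near mutual independence,
we obtain the exact minimax risk for the whole dependence function and the exact minimax
power of tests. The limit experiment is Gaussian for pairwise dependence, and Poissonian for
the joint dependence of three or more variables.

\section{Introduction and motivations}
In many copula families, independence lies on the boundary of the parameter space, where the
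usual limit laws break down. \citet{BK} proposed to restore them by letting the estimate
leave the admissible domain. Under regularity conditions, they obtain in this way a normal
estimate and a $\chi^2$ test of independence. Their leading examples are the Gumbel, Galambos
and H\"usler--Reiss families. These belong to the class $\EV$ of \emph{extreme value
copulas}, that is, of copulas of the form
\begin{equation}
C(e^{-x_1},\dots,e^{-x_d})=e^{-\ell(x)},\qquad x\in[0,\infty)^d,
\end{equation}
where the dependence function $\ell$ is homogeneous of degree one. Independence corresponds
to $\ell(x)=|x|:=\sum_jx_j$, and the Gumbel family to
$\ell(x)=(\sum_jx_j^\theta)^{1/\theta}$, $\theta\ge1$.

Their work leaves three questions. First, their conditions require a square integrable
score, whereas the Gumbel score has infinite variance at independence \citep{T88}. What is
the true precision of inference on the boundary? Second, as they point out, their test is
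tied to one parametric family. Is there a standard limit law, and an optimal test, for the
whole class $\EV$? Third, they expect the $d$-variate case to resemble the bivariate one.
Does it?

Let $X_k=(X_{k1},\dots,X_{kd})$, $k=1,\dots,n$, be a random sample with copula $C\in\EV$ and
unknown continuous marginals $F_1,\dots,F_d$. The dimension $d\ge2$ is fixed. Put
$D:=\{1,\dots,d\}$ and $Y_{kj}:=-\log F_j(X_{kj})$, and let $Y$ be a generic copy of these
unobserved vectors. For $I\subseteq D$, with indicator vector $\one_I$, set
\begin{equation}\label{chi}
H_I(r):=P(Y_j\le r,\ j\in I),\qquad
\chi_I:=\lim_{r\to0}\frac{H_I(r)}{r}=\sum_{J\subseteq I}(-1)^{|J|+1}\ell(\one_J),
\end{equation}
the latter for $I\ne\emptyset$. We write $H=H_C$ for $H_D$, and $\chi=\chi(C)$ for $\chi_D$.
The \emph{joint tail dependence coefficient} $\chi$ measures the risk that all variables are
extreme together. The boundary $\{\chi=0\}$ reduces to independence when $d=2$. For $d\ge3$
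it is infinite dimensional, and contains every copula of $\EV$ under which two complementary
groups of variables are independent. We will show that the precision with which $\chi$ can be
estimated, on this boundary, near it and away from it, is
\begin{equation}\label{rate}
\varepsilon_n(C):=\Big\{n\int_0^1\frac{r\,dr}{H_C(r)+1/n}\Big\}^{-1/2}.
\end{equation}
We will also construct a statistic with a $\chi^2_1$ limit on the entire boundary, and find the
exact optimal risk and power near mutual independence. All our procedures use only the
ranks, and all our lower bounds hold even when the marginals are known.

The closest earlier result is that of \citet{T88}, who found the normalization
$(n\log n)^{1/2}$ for the score test in particular bivariate parametric models; see also
\citet{LT} and \citet{RL}. For parametric boundary problems in higher dimensions we refer to
\citet{T90} and \citet{K}, and for non-Gaussian boundary behavior in mixtures to \citet{BMX}.
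The nonparametric theory has been developed at the rate $n^{-1/2}$. This is the case for the
rank estimates of \citet{GS}, \citet{BDV}, \citet{GuS} and \citet{BBD}, and for the test of
\citet{GPR}. We borrow from \citet{BDV} the idea of averaging the logarithm of the empirical
copula over thresholds. They observe that an analytic expression for the optimal weight seems
out of reach, even at independence.

Related work concerns the wider setting of domains of attraction. \citet{FM} test tail
independence through the radial distribution near the corner, and \citet{LEV} obtain bivariate
rank-based limit laws under tail independence. \citet{CSS} estimate the coefficients $\chi_I$.
They note that their limit law degenerates when $\chi_I=0$, so that they cannot take this as a
null hypothesis. To our knowledge, neither the rate (\ref{rate}) nor the minimax risks and
powers below have been obtained before.

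Section \ref{est} presents the estimates and their optimality, and Section \ref{test} the
tests. Section \ref{comp} compares them with classical procedures. All proofs are in the
appendix.

\section{A semiparametric estimation procedure through threshold averaging}\label{est}
Let $F_{jn}$ be the marginal empirical distribution functions and let
\[
C_n(u):=\frac1n\sum_{k=1}^n\prod_{j=1}^d\one\{F_{jn}(X_{kj})\le u_j\},\qquad
\wh H(r):=\frac1n\sum_{k=1}^n\prod_{j=1}^d\one\{F_{jn}(X_{kj})>e^{-r}\}.
\]
Put $r_0:=1/(4d)$ and assume throughout that $n\ge16d^2$. By homogeneity, every threshold
$r\in[1/n,r_0]$ provides the estimates
\begin{equation}
\wh\ell_r(x):=-\frac1r\log C_n(e^{-rx}),\quad x\in[0,1]^d,\qquad
\wh\chi_r:=\sum_{J\subseteq D}(-1)^{|J|+1}\wh\ell_r(\one_J).
\end{equation}
They are well defined, because $C_n(e^{-rx})\ge1-2dr\ge1/2$. For $1\le b\le n$, set
$\wh v(r):=\wh H(r)+b/n$ and
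\begin{equation}
\wh\I_b:=\int_{1/n}^{r_0}\frac{r\,dr}{\wh v(r)},\qquad
\wh\chi^{(b)}:=\frac1{\wh\I_b}\int_{1/n}^{r_0}\wh\chi_r\,\frac{r\,dr}{\wh v(r)} .
\end{equation}
As in \citet{BK}, the estimate is allowed to leave the admissible domain: $\wh\chi^{(b)}$ may
be negative. To state its optimality, we introduce the copulas whose joint tail is
essentially no heavier than that of $C$,
\[
\mathscr N_n(C):=\{C'\in\EV:\ H_{C'}(r)\le2(H_C(r)+1/n)\text{ for all }0<r\le1\}.
\]
On this class, $\varepsilon_n(C')\le\sqrt3\,\varepsilon_n(C)$.

\begin{theorem}\label{A}
\begin{enumerate}
\item[(a)] We have
\[
\lim_{M\to\infty}\ \sup_n\ \sup_{C\in\EV}\
P\big(|\wh\chi^{(1)}-\chi(C)|>M\varepsilon_n(C)\big)=0 .
\]
Moreover, $n\wh\I_1\varepsilon_n(C)^2$ and its inverse are bounded in probability, uniformly
in $n$ and $C$.
\item[(b)] For every $\alpha\in(0,1)$ there is $c=c(d,\alpha)>0$ with the following property.
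For all $n$ and all $C\in\EV$, there are $C_0,C_1\in\mathscr N_n(C)$ with
\[
\chi(C_0)\le\chi(C),\qquad\chi(C_1)-\chi(C_0)\ge2c\,\varepsilon_n(C),
\]
whose $n$-samples are within total variation distance $\alpha$. Hence every estimate of
$\chi$, even with known marginals, errs by at least $c\,\varepsilon_n(C)$ with probability at
least $(1-\alpha)/2$ at some point of $\mathscr N_n(C)$.
\end{enumerate}
\end{theorem}
Thus $\wh\chi^{(1)}$, which has no tuning parameter, attains the minimax rate on all the
classes $\mathscr N_n(C)$ simultaneously. Applied to subvectors, it does the same for every
$\chi_I$.

\begin{remark}
Fix $C$, and let $m$ be the least number of blocks in a partition of $D$ into sets $B$ with
$\chi_B>0$. Lemma \ref{L1} below gives $H(r)\asymp r^m$, so that
\[
\varepsilon_n(C)\asymp
\begin{cases}n^{-1/2},&m=1,\\(n\log n)^{-1/2},&m=2,\\ n^{-(m-1)/m},&m\ge3.\end{cases}
\]
The rate is therefore faster than $n^{-1/2}$ at every point of the boundary. Under mutual
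independence, $m=d$. Formula (\ref{rate}) also describes all the transitions between these
regimes when $C$ varies with $n$.
\end{remark}

A standard limit law can be had at an arbitrarily small cost in the rate. Define
\[
\wh s_b^{\,2}:=\frac1{n\wh\I_b^2}\int_{1/n}^{r_0}\!\int_{1/n}^{r_0}
\frac{\wh H(r\wedge s)}{\wh v(r)\wh v(s)}\,dr\,ds .
\]
\begin{theorem}\label{B}
Let $b=b_n\to\infty$ with $b_n/n\to0$. Then $\wh\chi^{(b)}-\chi$ and $\wh s_b$ are
$O_P(\sqrt{b}\,\varepsilon_n(C))$, uniformly in $C\in\EV$. Along every sequence of copulas in
$\EV$ for which $\chi\to0$,
\[
(\wh\chi^{(b)}-\chi)/\wh s_b\tod N(0,1).
\]
\end{theorem}

Near mutual independence, we can estimate the whole function $\ell$ with the optimal
constant. Let $\delta=\delta(C):=d-\ell(\one_D)$, which vanishes only at independence, and put
\[
\lambda_n(\delta):=\max\{1,-\log(\delta+n^{-1/2})\},\qquad
\wh\lambda:=\lambda_n\big((d-\wh\ell_{r_0}(\one_D))_+\big),
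\]
\begin{equation}
\wh\ell(x):=\frac1{\wh\lambda}\int_{r_0e^{-\wh\lambda}}^{r_0}\wh\ell_r(x)\,\frac{dr}r .
\end{equation}
Let $W_{ij}$, $i<j$, be independent standard Brownian motions, and set
\[
\mathbb G(x):=\sum_{i<j}\int_0^1k_{ij,x}(w)\,dW_{ij}(w),\qquad
k_{ij,x}(w):=\min\Big(\frac{x_i}w,\frac{x_j}{1-w}\Big).
\]
We write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]^d$.

\begin{theorem}\label{C}
\begin{enumerate}
\item[(a)] Uniformly in $C\in\EV$, $\|\wh\ell-\ell\|_\infty=O_P(n^{-1/2})$ and
$\wh\lambda-\lambda_n(\delta)=O_P(1)$. Along every sequence in $\EV$ for which $\delta\to0$,
the process $\{n\lambda_n(\delta)\}^{1/2}(\wh\ell-\ell)$ converges weakly to $\mathbb G$ for
the norm $\|\cdot\|_\infty$.
\item[(b)] Let $\delta_n\to0$ with $\delta_n(n\log n)^{1/2}\to\infty$, and let
$\mathsf L\ge0$ be bounded, continuous and nondecreasing. Then
\[
\lim_{n\to\infty}\ \inf_{\tilde\ell}\ \sup_{C\in\EV:\,\delta(C)\le\delta_n}
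E\,\mathsf L\big(\{n\lambda_n(\delta_n)\}^{1/2}\|\tilde\ell-\ell\|_\infty\big)
=E\,\mathsf L(\|\mathbb G\|_\infty).
\]
The infimum is over all estimates, including those that use the true marginals, and
$\wh\ell$ attains the limit.
\end{enumerate}
\end{theorem}
The proofs of Theorems \ref{A}--\ref{C} are given in Section \ref{app}.

\section{Tests based on threshold averaging}\label{test}
Fix $\alpha\in(0,1)$ and let $z_\alpha:=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard
normal distribution function. We begin with the composite hypothesis $\mathscr H_0:\chi=0$,
under which the rest of the copula is an unknown nuisance parameter. With $b=b_n$ as in
Theorem \ref{B}, put $\mathbf T_n:=(\wh\chi^{(b)}/\wh s_b)^2$, or $0$ if $\wh s_b=0$. The next
result follows at once from that theorem.

\begin{theorem}\label{D}
The statistic $\mathbf T_n$ converges in distribution to the $\chi^2_1$ law, uniformly over
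all $C\in\EV$ satisfying $\mathscr H_0$. The test that rejects when
$\wh\chi^{(b)}>z_\alpha\wh s_b$ has asymptotic level $\alpha$ uniformly on $\mathscr H_0$. Its
power tends to one along every sequence in $\EV$ with
$\chi(C)/\{\sqrt{b_n}\,\varepsilon_n(C)\}\to\infty$.
\end{theorem}

\begin{remark}
If $C$ satisfies $\mathscr H_0$, so does the copula $C_0$ of Theorem \ref{A}(b). The
separation in Theorem \ref{D} is therefore optimal up to the factor $\sqrt{b_n}$, which may
grow arbitrarily slowly. By Theorem \ref{A}(a), this factor disappears for the conservative
test that rejects when $\wh\chi^{(1)}>M(n\wh\I_1)^{-1/2}$, with $M$ large.
\end{remark}

For the hypothesis of mutual independence, the best possible power can be computed exactly.
Let $\tau(C)$ be the sum of the Kendall coefficients of the $d(d-1)/2$ pairs, and define
\[
\wh\tau_{ij}:=2\int_0^1\big\{1-\wh\ell\big(t\one_{\{i\}}+(1-t)\one_{\{j\}}\big)\big\}\,dt,
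\qquad
\mathbf S_n:=\Big\{\frac{n\log n}{d(d-1)}\Big\}^{1/2}\sum_{i<j}\wh\tau_{ij}.
\]
\begin{theorem}\label{E}
For $\gamma>0$, let
$\mathscr A_n:=\{C\in\EV:\tau(C)\ge\gamma\{d(d-1)/(n\log n)\}^{1/2}\}$. Under independence,
$\mathbf S_n\tod N(0,1)$, and
\[
\lim_{n\to\infty}\ \inf_{C\in\mathscr A_n}P(\mathbf S_n>z_\alpha)=\Phi(\gamma-z_\alpha).
\]
For any sequence of tests of asymptotic level $\alpha$, even with known marginals, the upper
limit of the minimal power over $\mathscr A_n$ is at most $\Phi(\gamma-z_\alpha)$.
\end{theorem}

Joint dependence of $d\ge3$ variables is detected much sooner, and the answer is no longer
Gaussian. Let $\mathbf Q_\gamma$ be the law of the Poisson process on $(0,\infty)$ with
intensity function $s\mapsto d\,s^{d-1}+\gamma$. Let $\beta_d(\gamma)$ be the power of the most
powerful test of level $\alpha$ of $\mathbf Q_0$ against $\mathbf Q_\gamma$. Put
\[
V_k:=n^{1/d}\max_j\{-\log F_{jn}(X_{kj})\},\qquad
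\phi_T(s):=\log\Big(1+\frac{\gamma}{d\,s^{d-1}}\Big)\one\{s\le T\},
\]
with $\phi_T(0)=\infty$. Let $c_T$ be the $(1-\alpha)$-quantile of the sum of $\phi_T$ over
the points of a process with law $\mathbf Q_0$.

\begin{theorem}\label{F}
Let $d\ge3$, $\gamma>0$ and $\mathscr B_n:=\{C\in\EV:\chi(C)\ge\gamma n^{-(d-1)/d}\}$. For $T$
large, the test of independence that rejects when $\sum_k\phi_T(V_k)>c_T$ has asymptotic
level $\alpha$, and
\[
\lim_{T\to\infty}\ \liminf_{n\to\infty}\ \inf_{C\in\mathscr B_n}
P\Big(\sum_k\phi_T(V_k)>c_T\Big)=\beta_d(\gamma).
\]
For any sequence of tests of asymptotic level $\alpha$, even with known marginals, the upper
limit of the minimal power over $\mathscr B_n$ is at most $\beta_d(\gamma)$.
\end{theorem}
The proofs of Theorems \ref{E} and \ref{F} are given in Section \ref{app}.

\section{Comparison with classical procedures}\label{comp}
\subsection{The Pickands function}
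Let $d=2$ and $A(t):=\ell(t,1-t)$. At independence, the rank-based Pickands estimate has
asymptotic variance $3t(1-t)/\{n(2-t)(1+t)\}$. The explicit weights of \citet{BDV} bring this
down towards $t(1-t)/(2n)$. Since ${\rm Var}\,\mathbb G(t,1-t)=2t(1-t)$, Theorem \ref{C} gives
$4t(1-t)/(n\log n)$ for $\wh\ell$. So every estimate with a nondegenerate $\sqrt n$ limit has
efficiency zero at independence. An optimal weight there is $dr/r$, over a range of thresholds
that grows with $n$.

\subsection{Power and sample size}
For $d=2$, Theorem \ref{E} shows that power $\beta>\alpha$ against all extreme value copulas
with Kendall coefficient at least $\tau$ is obtained with
\[
n^*\sim\frac{\{z_\alpha+\Phi^{-1}(\beta)\}^2}{\tau^2\log(1/\tau)}\qquad(\tau\to0)
\]
observations. Kendall's statistic has asymptotic variance $4/(9n)$ near independence, so his
test needs $(4/9)\log(1/\tau)$ times as many. The least favorable alternatives in our proof
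approach a constant value of $w(1-w)A''(w)$. This is the direction of the Gumbel family at
$\theta=1$, and the normalization is the one found for that family by \citet{T88}.

For $d\ge3$ the Gumbel family behaves quite differently. Expanding (\ref{chi}) with
$\ell(\one_J)=|J|^{1/\theta}$ gives
\[
\chi\sim(\theta-1)(d-2)!\int_{[0,1]^d}|x|^{1-d}dx\qquad(\theta\downarrow1).
\]
By Theorem \ref{F}, rank tests detect this family when $\theta-1$ is of order $n^{-(d-1)/d}$.
A test calibrated at the scale $n^{-1/2}$ then loses a power of $n$.

\section{Conclusion}
Normal and $\chi^2$ limits are available on the whole boundary $\{\chi=0\}$ of the class of
extreme value copulas, without a parametric model. The rate is never $n^{-1/2}$ there, and it
depends on the dimension through (\ref{rate}). Ignorance of the marginals costs nothing in
this rate, nor in the constants of Theorems \ref{C}, \ref{E} and \ref{F}.

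Our results assume a fixed dimension and a copula that belongs exactly to $\EV$. We have not
determined the optimal constant in Theorem \ref{A}. The logarithmic gains appear only
slowly, and we have made no numerical study. Under mutual independence all our statistics
are distribution free, so their critical values can be simulated.

\section{Appendix}\label{app}
The positive constants $K$ and $c$ may change from line to line. They depend only on $d$ and
on auxiliary quantities that are held fixed. All $O_P$ bounds are uniform in $C$, $n$ and
$b$. We write $P$ for the law of $Y$, $P_n$ for the empirical measure of the vectors
$(Y_{kj})_{j\in D}$, and $\mu(dr):=dr/r$.

We use the classical representation of $\EV$ \citep[Chapter 5]{R}. The vector $Y$ is
distributed as the coordinatewise minimum of the points, called \emph{shocks}, of a Poisson
process on $(0,\infty]^d\setminus\{\infty\}$. Its intensity $\Lambda$ satisfies
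$\Lambda(s\,\cdot)=s\Lambda$ and $\Lambda\{y_j\le1\}=1$, and every such $\Lambda$ defines a
copula in $\EV$. The function $\ell(x)=\Lambda\{y_j\le x_j\text{ for some }j\}$ is convex,
$\chi_B=\Lambda\{y_j\le1,\ j\in B\}$, and
\[
\Delta(x):=|x|-\ell(x)=\int(\#\{j:y_j\le x_j\}-1)_+\,\Lambda(dy).
\]
Hence $\Delta$ is concave, nondecreasing and $1$-Lipschitz in each coordinate, and
\[
0\le\Delta(x)\le\delta\max_jx_j,\qquad \chi_B\le\delta\ \ (|B|\ge2),\qquad
\delta\le\sum_{i<j}\chi_{ij}.
\]
Suppose that the measures $\Lambda(y_B\in dx_B,\ y_j>x_j\text{ for }j\notin B)$ have densities
$g_B(x)$. Group the coordinates according to the shock that realizes their minimum. The Mecke
formula \citep[Theorem 4.4]{LP} then gives the known expression \citep[see][]{DE} for the
density of $Y$,
\begin{equation}\label{dens}
f=e^{-\ell}R_D,\qquad R_I:=\sum_{\pi\in\mathscr P(I)}\prod_{B\in\pi}g_B,
\end{equation}
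where $\mathscr P(I)$ is the set of partitions of $I$. We first establish four lemmas.

\begin{lemma}\label{L1}
For $I\ne\emptyset$, let $p_I(r):=\sum_{\pi\in\mathscr P(I)}r^{|\pi|-1}\prod_{B\in\pi}\chi_B$.
\begin{enumerate}
\item[(i)] $H_IH_J\le H_{I\cup J}$, and $H_I(sr)\ge s^dH_I(r)$ for $0\le s\le1$.
\item[(ii)] $H_I(r)\le rp_I(r)$ for all $r$, and $H_I(r)\ge c\,rp_I(r)$ for $r\le1$. In
particular, $H(s)/H(r)\le Ks/r$ for $s\le r\le1$.
\item[(iii)] $\big|\sum_{J\supseteq I}(-1)^{|J\setminus I|}e^{r\ell(\one_J)}\big|\le
KH_{D\setminus I}(r)$ for $r\le1$.
\end{enumerate}
\end{lemma}
\pf{Lemma \ref{L1}} Say that a shock $y$ hits $j$ if $y_j\le r$. Then $H_I(r)$ is the
probability that every element of $I$ is hit. This event is increasing, so the first claim is
the Harris inequality \citep[Theorem 20.4]{LP}. By homogeneity, replacing $r$ by $sr$ amounts
to keeping each shock with probability $s$. Since at most $d$ shocks are needed to hit all of
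$I$, the second claim follows.

If all of $I$ is hit, the blocks of some partition of $I$ are hit by distinct shocks. The
Mecke formula gives the upper bound in (ii). The Harris inequality gives
$H_I(r)\ge\prod_{B\in\pi}(1-e^{-r\chi_B})$ for every $\pi$, and hence the lower bound.

For (iii), let $\nu$ be the restriction of $\Lambda$ to $\{\min_jy_j\le r\}$. Its mass $|\nu|$
is at most $d$, and
\[
e^{r\ell(\one_J)}=\sum_{k\ge0}\frac1{k!}\,
\nu^{\otimes k}\{\text{each of the $k$ shocks hits some element of }J\}.
\]
For given shocks, the alternating sum over $J\supseteq I$ of the indicators vanishes if some
$j\notin I$ is hit by none of them. It is always at most $2^d$ in absolute value. The sum in
(iii) is therefore bounded by $2^de^{|\nu|}H_{D\setminus I}(r)$.\done

\medskip
Let $q_j(x)$ be the order statistic of rank $\lceil n(1-e^{-x})\rceil$ of
$Y_{1j},\dots,Y_{nj}$, with $q_j(0)=0$. Almost surely,
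\begin{equation}\label{rank}
F_{jn}(X_{kj})>e^{-x}\iff Y_{kj}\le q_j(x).
\end{equation}
Put $\xi(r):=\max_j\sup_{x\le r}|q_j(x)-x|$. For a Borel set $B$, put
$Z^*(B):=\sup_x|(P_n-P)(B\cap\{y\le x\})|$.

\begin{lemma}\label{L2}
\begin{enumerate}
\item[(i)] $EZ^*(B)^2\le KP(B)/n$ and $EZ^*(B)^4\le K\{P(B)^2/n^2+P(B)/n^3\}$.
\item[(ii)] $E\xi(r)^2\le Kr/n$ for $1/n\le r\le r_0$. The event
\[
\Omega=\Omega_M:=\{\xi(r)\le Mr(nr)^{-1/3}\text{ for all }r\in[1/n,r_0]\}
\]
has probability at least $1-K/M^2$, where $K$ depends only on $d$.
\end{enumerate}
\end{lemma}
\pf{Lemma \ref{L2}} The sets in (i) form a Vapnik--Chervonenkis (VC) class with envelope
$\one_B$, whose index is bounded in terms of $d$. The maximal inequality of
\citet[Theorem 2.14.1]{VW} gives $E\{\sqrt nZ^*(B)\}^p\le KE\,P_n(B)^{p/2}$ for $p=2,4$, which
is (i).

The $k$-th exponential order statistic can be written $\sum_{i\le k}E_i/(n-i+1)$, with
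independent standard exponential $E_i$. For $k=\lceil n(1-e^{-x})\rceil$ and $x\le r$, its
mean is $x+O(1/n)$ and its variance is at most $Kr/n$. Doob's inequality gives the first part
of (ii). Chebyshev's inequality at the points $r_02^{-i}\ge1/n$ gives the second.\done

\begin{lemma}\label{L3}
Let $0<a<r_0$ and $\delta\le Ka$, and set
\[
\varphi_{ij,x}(y):=\int_a^{r_0}\one\{y_i\le rx_i,\ y_j\le rx_j\}\,\frac{dr}{r^2}.
\]
Uniformly in $x,z\in[0,1]^d$, we have $P\varphi_{ij,x}=O(1)$,
\[
P\varphi_{ij,x}\varphi_{ij,z}=\log(r_0/a)\int_0^1k_{ij,x}k_{ij,z}\,dw+O(1),
\]
and $P\varphi_{ij,x}\varphi_{kl,z}=O(1)$ for distinct pairs $\{i,j\}$ and $\{k,l\}$.
\end{lemma}
\pf{Lemma \ref{L3}} The bound on $\Delta$ gives
\begin{equation}\label{pair}
0\le P(Y_i\le s,Y_j\le t)-(1-e^{-s})(1-e^{-t})\le\delta\max(s,t).
\end{equation}
So $H_{ij}(r)\le Kr^2$ for $r\ge a$, which proves the first claim. By (\ref{pair}) again, up
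to an error $O(\int_a^{r_0}(r^3+\delta r)r^{-3}dr)=O(1)$, the second moment equals
\[
\int_a^{r_0}\frac{dr}r\int_{a/r}^{r_0/r}(x_i\wedge uz_i)(x_j\wedge uz_j)\,\frac{du}{u^2}.
\]
The inner integrand is at most $\min(1,u^{-2})$, so extending the inner integral to
$(0,\infty)$ costs $O(1)$. Computing the area of a rectangle in the coordinates $s(w,1-w)$, we
find
\[
(x_i\wedge uz_i)(x_j\wedge uz_j)=\tfrac12\int_0^1(k_{ij,x}\wedge uk_{ij,z})^2dw.
\]
Since $\frac12\int_0^\infty(k\wedge uk')^2u^{-2}du=kk'$, the second claim follows.

Two distinct pairs involve at least three coordinates. For $a\le r\le s\le r_0$, Lemma
\ref{L1}(ii) gives
\[
P(Y_i\vee Y_j\le r,\ Y_k\vee Y_l\le s)\le K\min(r^2,s^3+\delta s)
\le Kr^{3/2}(s^3+\delta s)^{1/4}.
\]
The integral of this bound against $(rs)^{-2}$ over $a\le r\le s\le r_0$ is $O(1)$. The case
$s\le r$ is symmetric.\done

\medskip
For the next lemma, fix $\eta\in(0,1/2)$ and bounded measurable functions $h=(h_{ij})_{i<j}$
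that vanish outside $[\eta,1-\eta]$. Write $\|h\|^2:=\sum_{i<j}\int h_{ij}^2$. Given
$\varrho\ge0$ and $t>0$, put $m_{ij}:=\varrho\one_{[\eta,1-\eta]}+th_{ij}$. Take shocks with
$(y_i,y_j)=s(w,1-w)$ and all other coordinates infinite, with intensity $m_{ij}(w)\,dw\,ds$.
Complete the marginals by shocks having a single finite coordinate. When the $m_{ij}$ are
small and nonnegative, this defines a copula $C^h\in\EV$ with
\begin{equation}\label{Ch}
\ell^h(x)=|x|-\sum_{i<j}\int_0^1k_{ij,x}m_{ij}\,dw .
\end{equation}

\begin{lemma}\label{L4}
Let $\lambda\to\infty$, $t=(n\lambda)^{-1/2}$ and $a:=\varrho+t$, with $\log(1/a)\sim\lambda$.
Assume either that $t/\varrho\to0$, or that $\varrho=0$ and $h\ge0$. Under $C^0$, the
log-likelihood ratio of $n$ observations from $C^h$ with respect to $C^0$ is
$U_n(h)-\frac12\|h\|^2+o_P(1)$, where $U_n$ is linear in $h$ and
$U_n(h)\tod N(0,\|h\|^2)$.
\end{lemma}
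\pf{Lemma \ref{L4}} Write $s_{ij}=x_i+x_j$ and $w_{ij}=x_i/s_{ij}$. In (\ref{dens}) we have
$g_{\{i,j\}}=m_{ij}(w_{ij})/s_{ij}$, $g_{\{j\}}=1+O(a)$, and $g_B=0$ for $|B|\ge3$. Passing
from $0$ to $h$ changes $g_{\{j\}}$ by $O(t)$ and $\ell$ by $O(t|x|)$. Put
\[
\psi:=\sum_{i<j}\frac{h_{ij}(w_{ij})}{s_{ij}+a},\qquad W:=(f^h/f^0)^{1/2}-1.
\]
With $P$ the law under $C^0$, we claim that
\begin{equation}\label{dqm}
P(W-t\psi/2)^2=O(t^2)=o(1/n).
\end{equation}
Since the marginals are exponential, the factor $e^{-\ell}$ contributes $O(t^2)$, and we may
replace $W$ by $(R_D^h/R_D^0)^{1/2}-1$. By (\ref{pair}), the set $\{\min s_{ij}<a\}$ has
probability $O(a^2)$ under both laws. If $\varrho=0$, then $a=t$ and $t\psi$ is bounded. If
$t/\varrho\to0$, then $R_D^h/R_D^0-1$ and $t\psi$ are $O(t/a)$. In both cases this set
contributes $O(t^2)$.

On its complement, all the $g_B$ are bounded and $R_D\ge1/2$. The polynomial $R_D$ and its
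derivatives in the $g_{\{i,j\}}$ equal $1$ at the point where all $g_{\{j\}}=1$ and all
$g_{\{i,j\}}=0$. The mean value theorem gives
\[
\big|(R_D^h/R_D^0)^{1/2}-1-t\psi/2\big|\le Kt\Big(1+a\sum_{i<j}s_{ij}^{-2}\Big).
\]
Since $P(s_{ij}\le r)\le Kr^2$ for $r\ge a$, we have $a^2P(s_{ij}^{-4};\,s_{ij}\ge a)=O(1)$.
This proves (\ref{dqm}).

On $\{s_{ij}\le1\}$, the density of $(Y_i,Y_j)$ is $1+O(s_{ij}+a/s_{ij})$. So the term of
$\psi$ indexed by $ij$ has second moment $\log(1/a)\int h_{ij}^2+O(1)$. It is bounded by
$K(1+\varphi_{ij,\one_D})$, so the means and cross moments are $O(1)$ by Lemma \ref{L3}. Hence
$nt^2P\psi^2\to\|h\|^2$ and $P\psi=O(1)$. For fixed $\epsilon>0$, the event
$t|\psi|>\epsilon$ forces $\min s_{ij}\le Ka/\epsilon$. As $|\psi|\le K/a$, we get
$nP(t^2\psi^2;\,t|\psi|>\epsilon)=O(nt^2)\to0$.

By Lindeberg's theorem, $U_n(h):=nt(P_n-P)\psi\tod N(0,\|h\|^2)$. By (\ref{dqm}), $W$ also
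satisfies the Lindeberg condition. So $nP_nW^2\to\|h\|^2/4$ and the sample maximum of $|W|$
tends to $0$, both in probability. Finally $2PW=-PW^2$. Expanding $2nP_n\log(1+W)$ to second
order gives the result.\done

\pf{Theorem \ref{A}} (a) We treat a general $b\in[1,n]$, for later use. By Lemma
\ref{L2}(ii), it suffices to work on $\Omega$ with $M$ fixed. Write
$\|U\|_\Omega:=\{E(U^2;\Omega)\}^{1/2}$. Unless stated otherwise, integrals are over
$[1/n,r_0]$. Set
\[
v:=H+b/n,\qquad u:=nH,\qquad\I:=\int\frac{r\,dr}{v(r)},\qquad
\omega(r):=\frac{r^2}{\I\,v(r)} .
\]
Then $\int\omega\,d\mu=1$ and $c\le\I\le n/b$. Since $H(r)\ge(1-e^{-r})^d$, the parts of the
integral (\ref{rate}) outside $[1/n,r_0]$ are bounded. Therefore
\begin{equation}\label{Ieps}
\varepsilon_n(C)\le(n\I)^{-1/2}\le K\sqrt b\,\varepsilon_n(C).
\end{equation}

\step{Step 1: the effect of the ranks} Put
\[
\wh H_I:=P_n\{y_j\le q_j(r),\ j\in I\},\quad e_I:=\wh H_I-H_I,\quad
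Z_I:=(P_n-P)\{y_j\le r,\ j\in I\}.
\]
By (\ref{rank}), $\wh H_D=\wh H$. Let $\rho=M(nr)^{-1/3}$. On $\Omega$, the two sets above
agree outside the deterministic shell $B=\{r(1-\rho)<\max_{j\in I}y_j\le r(1+\rho)\}$. Lemma
\ref{L1}(i) gives $P(B)\le K\rho H_I$. It also shows that the $P$-measures of the two sets
differ by at most $KH_I\xi(r)/r$. Hence $|e_I-Z_I|\le2Z^*(B)+KH_I\xi(r)/r$. By Lemma \ref{L2}
and the bound $H_I\le r$,
\begin{equation}\label{eI}
\|e_I-Z_I\|_\Omega\le K(nr)^{-1/6}\sqrt{H_I/n}+\frac{KH_I}{\sqrt{nr}},\qquad
\|e_I\|_\Omega\le K\sqrt{H_I/n}.
\end{equation}

\step{Step 2: linearization} For an array $(m_I)$ with $m_\emptyset=1$, put
\[
S_J(m):=\sum_{I\subseteq J}(-1)^{|I|}m_I,\qquad
\Psi(m):=\sum_{J\subseteq D}(-1)^{|J|}\log S_J(m).
\]
By inclusion--exclusion, $r\chi=\Psi((H_I))$ and $r\wh\chi_r=\Psi((\wh H_I))$. All the $S_J$
are at least $1/2$ on the segment joining these two arrays. At $(H_I)$, the derivative of
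$\Psi$ in $m_I$ is the sum in Lemma \ref{L1}(iii); for $I=D$ it equals $1+O(r)$. For $I\ne D$,
Lemma \ref{L1}(i) gives $H_{D\setminus I}\sqrt{H_I}\le\sqrt{rH}$. Taylor's formula and
(\ref{eI}) now yield
\begin{equation}\label{lin}
E\big(|r(\wh\chi_r-\chi)-Z_D|;\Omega\big)\le
K\Big\{\vartheta(r)\sqrt{H/n}+\frac H{\sqrt{nr}}+\frac rn\Big\},
\end{equation}
where $\vartheta(r):=r^{1/2}+(nr)^{-1/6}$ satisfies $\int\vartheta^2d\mu\le K$.

\step{Step 3: the weights} Fix $\zeta>1$, and consider the grid formed by $1/n$ and the
points $r_0\zeta^{-k}\ge1/n$. By Lemma \ref{L1}(ii), each range $y\le u\le2y$ contains a
bounded number of grid points and has bounded $\mu$-measure. Consequently
\begin{equation}\label{geo}
\sum_{\rm grid}\frac u{(u+b)^2}+\int\frac{u\,d\mu}{(u+b)^2}\le\frac Kb,
\end{equation}
and the grid points with $u>Lb$ contribute at most $K/L$, with $K$ independent of $L\ge1$.

By (\ref{eI}), $\|\wh v/v-1\|_\Omega^2\le Ku/(u+b)^2$. So the maximum of $\wh v/v$ on the grid
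is $O_P(1)$. Where $u\le Lb$, we have $\wh v\ge v/(L+1)$. At all other grid points,
$\wh v\ge v/2$ on $\Omega$, outside an event of probability $K/L$. The functions $\wh v$ and
$v$ are nondecreasing, and $v(\zeta r)\le\zeta^dv(r)$. We conclude that
\begin{equation}\label{wts}
\sup_r\Big(\frac{\wh v}v+\frac v{\wh v}\Big)=O_P(1),\qquad\text{and}\qquad
\sup_r\Big|\frac{\wh v}v-1\Big|=o_P(1)\ \text{ if }b\to\infty,
\end{equation}
the second statement by letting $\zeta\downarrow1$. With (\ref{Ieps}), this proves the
assertion on $\wh\I_1$.

\step{Step 4: integration} Let $\varphi(y):=\int\one\{\max_jy_j\le r\}\,dr/v(r)$. Then
\begin{equation}\label{dec}
\wh\I_b(\wh\chi^{(b)}-\chi)=(P_n-P)\varphi+\mathcal R,\qquad
\mathcal R:=\int\Big\{r(\wh\chi_r-\chi)-Z_D-\frac{Z_De_D}v\Big\}\frac{dr}{\wh v}.
\end{equation}
Note that $dr/v=(\I\omega/v)^{1/2}d\mu$ and $E(|Z_De_D|;\Omega)\le KH/n$. We take absolute
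values in $\mathcal R$ and replace $\wh v$ by $v$, using (\ref{wts}). The three terms of
(\ref{lin}) and the product term then give, in this order,
\begin{equation}\label{rem}
\mathcal R=O_P(1)\sqrt{\I/n}\,\Big\{\int\sqrt\omega\,\vartheta\,d\mu+\I^{-1/2}+\sqrt{\I/n}
+\int\frac{\sqrt\omega\,u\,d\mu}{(u+b)^{3/2}}\Big\}.
\end{equation}
By the Cauchy--Schwarz inequality and (\ref{geo}), the first two terms in braces are bounded
and the last two are at most $Kb^{-1/2}$.

For $s\le r$, Lemma \ref{L1}(ii) gives
$H(s)/\sqrt{v(s)v(r)}\le\sqrt{H(s)/v(r)}\le K\sqrt{s/r}$. Using
$2\sqrt{\omega(r)\omega(s)}\le\omega(r)+\omega(s)$, we obtain
\begin{equation}\label{schur}
P\varphi^2=\iint\frac{H(r\wedge s)}{v(r)v(s)}\,dr\,ds\le
K\I\iint_{s\le r}\sqrt{\omega(r)\omega(s)\,s/r}\;\mu(dr)\mu(ds)\le K\I .
\end{equation}
Thus $\wh\chi^{(b)}-\chi=O_P((n\I)^{-1/2})$, and (a) follows from (\ref{Ieps}).

\medskip\noindent(b) Write $\varepsilon=\varepsilon_n(C)$ and $p=p_D$. The quantities
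$\chi_B$, $p_B$ and $H$ refer to $C$. We need two inequalities:
\begin{equation}\label{two}
\varepsilon r\le\sqrt2\,\{H(r)+1/n\}\quad(r\le1),\qquad
\int_0^1\frac{dr}{p(r)+\varepsilon}\le\frac2{n\varepsilon^2}.
\end{equation}
The first follows by restricting the integral (\ref{rate}) to $[0,r]$. For the second, the
range $r\le1/(n\varepsilon)$ contributes at most $1/(n\varepsilon^2)$. On the remaining range,
$1/(p+\varepsilon)\le r/(H+1/n)$.

\step{Construction} Let $\kappa$ and $c_1$ be small constants and let
$0\le\theta\le c_1\varepsilon$. Define a copula $C_{(\theta)}\in\EV$ by three kinds of shocks.
\begin{enumerate}
\item[--] For each $J$ with $|J|\ge2$, take $y_j=s\zeta_j$ for $j\in J$ and $y_j=\infty$
otherwise. Here $s$ has intensity $\kappa\chi_J\,ds$, and the $\zeta_j$ are independent and
uniform on $[1,4]$.
\item[--] Take $y_j=s\zeta_j$ for all $j\in D$, where $s$ has intensity $\theta\,ds$ and the
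$\zeta_j$ are independent and uniform on $[1,2]$.
\item[--] Complete the marginals by shocks with a single finite coordinate. Their rates lie in
$[1/2,1]$ when $\kappa$ and $c_1$ are small, because $\varepsilon\le K$.
\end{enumerate}
Then $\chi(C_{(0)})\le\chi(C)$ and $\chi(C_{(\theta)})-\chi(C_{(0)})\ge\theta/2$.

Shocks of the first two kinds that hit all of a set $B$ have mass at most
$r(2^d\kappa\chi_B+\theta)$. If all of $D$ is hit, then either the shocks of the third kind
suffice, or one block of the partition in Lemma \ref{L1}(ii) uses a shock of the first two
kinds. Hence, for $r\le1$,
\[
H_{C_{(\theta)}}(r)\le(1-e^{-r})^d+K\kappa\,rp(r)+K\theta r .
\]
By Lemma \ref{L1} and (\ref{two}), $C_{(\theta)}\in\mathscr N_n(C)$ for $\kappa$ and $c_1$ small
enough. We now fix $\kappa$. Lemma \ref{L1}(ii) also gives, under $C_{(\theta)}$,
\begin{equation}\label{tail}
P\big(\max_{j\in B}Y_j\le r\big)\le Kr\{p_B(r)+\theta\},\qquad r\le1.
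\end{equation}

\step{Fisher information} In (\ref{dens}), $\ell$ and the $g_B$ are affine in $\theta$. Denote
their derivatives by dots. Since $R_D\ge R_BR_{D\setminus B}$,
\[
|\partial_\theta\log f_\theta|\le|\dot\ell|+\sum_B|\dot g_B|/R_B .
\]
Here $|\dot\ell|\le K|x|$. The terms with $|B|=1$ are bounded, because $g_{\{j\}}\ge1/2$ and
$|\dot g_{\{j\}}|\le1$.

Let $|B|\ge2$ and $z=\max_{j\in B}x_j$. Then $0\le\dot g_B\le Kz^{1-|B|}$, and $\dot g_B=0$
unless $x_j\in[z/2,z]$ for all $j\in B$. In that case, let $J\subseteq B$ with $|J|\ge2$. The
shocks of the first kind with index $J$ and $s\in[z/4,z/2]$ give $g_J\ge c\chi_Jz^{1-|J|}$.
The same bound holds for $|J|=1$. Summing over the partitions of $B$, we get
\[
R_B\ge\theta\dot g_B+c\,z^{1-|B|}p_B(z),\qquad\text{so that}\qquad
\frac{\dot g_B}{R_B}\le\frac K{p_B(z)+\theta}.
\]
We square this bound and sum over dyadic ranges of $z\le1$, using (\ref{tail}) and
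$p_B(2r)\le2^dp_B(r)$. For $z\ge1$ we use $p_B(z)\ge1$. Moreover, $p_B\ge cp$ on $(0,1]$,
because $H_B\ge H$. So the Fisher information at $\theta>0$ is at most
\[
K\int_0^1\frac{dr}{p(r)+\theta}\le\frac{K\varepsilon}\theta\int_0^1\frac{dr}{p(r)+\varepsilon}
\le\frac K{n\varepsilon\theta}.
\]
Integrating its square root over $0<\theta<c_1\varepsilon$ gives
$n\int(\sqrt{f_{c_1\varepsilon}}-\sqrt{f_0})^2\le Kc_1$. The total variation distance between
the $n$-samples is thus at most $K\sqrt{c_1}$. Take $c_1$ small, $C_0=C_{(0)}$ and
$C_1=C_{(c_1\varepsilon)}$.\done

\pf{Theorem \ref{B}} We keep the notation of the proof of Theorem \ref{A}(a), where the bound
on $\wh\chi^{(b)}-\chi$ was obtained. By (\ref{eI}),
$\|e_D(s)\|_\Omega\le Kb^{-1/2}\sqrt{H(s)v(s)}$. The computation (\ref{schur}) then shows that
\[
\iint\frac{|e_D(r\wedge s)|}{v(r)v(s)}\,dr\,ds=O_P(b^{-1/2}\I).
\]
With (\ref{wts}), this gives
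\begin{equation}\label{stud}
n\wh\I_b^2\,\wh s_b^{\,2}=P\varphi^2+o_P(\I),
\end{equation}
and the bound on $\wh s_b$ follows.

Assume now that $\chi\to0$. Since $H(r)\le\chi r+Kr^2$ and $b/n\to0$, we have $\I\to\infty$.
For fixed $L$, $\omega\to0$ uniformly on $[1/n,L/n]\cup[1/L,r_0]$, a set of bounded
$\mu$-measure. On its complement, $\int\vartheta^2d\mu$ is small when $L$ is large. So all the
terms in braces in (\ref{rem}) tend to $0$, and $\mathcal R=o_P(\sqrt{\I/n})$.

Define $r_b$ by $H(r_b)=b/n$. Then $r_b\ge b/n$ and $r_b\to0$. By Lemma \ref{L1}(i),
\[
\int_0^{r_b}\frac{r\,dr}v\le\frac{nr_b^2}b\le K\int_{r_b}^{2r_b}\frac{r\,dr}v\le K\I .
\]
Restricting the first double integral in (\ref{schur}) to $r\ge r_b$ and $r/2\le s\le r$, we
obtain $P\varphi^2\ge c\int_{r_b}^{r_0}r\,dr/v\ge c\I$. On the other hand $P\varphi\le1$, so
${\rm Var}\,\varphi\sim P\varphi^2\asymp\I$. Finally, by the Cauchy--Schwarz inequality and
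Lemma \ref{L1}(ii),
\[
\sup\varphi\le\frac{nr_b}b+\Big(\I\int_{r_b}^{r_0}\frac{d\mu}H\Big)^{1/2}
\le K\sqrt{n\I/b}=o\big(\sqrt{n\,{\rm Var}\,\varphi}\big).
\]
Lindeberg's theorem applies to $(P_n-P)\varphi$. We conclude by (\ref{dec}) and
(\ref{stud}).\done

\pf{Theorem \ref{C}} (a) Put $\lambda=\lambda_n(\delta)$ and $a=r_0e^{-\lambda}$, so that
$\delta+n^{-1/2}\le Ka$. For a vector $y$, write $Z_I(y):=(P_n-P)\{Y_j\le y_j,\ j\in I\}$. Fix
$L,M\ge1$. We will show that, for $\max(a/L,1/n)\le r\le r_0$,
\begin{equation}\label{key}
E\Big(\sup_x\Big|\wh\ell_r(x)-\ell(x)+\frac1r\sum_{i<j}Z_{ij}(rx)\Big|;\Omega\Big)
\le\frac K{\sqrt n}\big\{r^{1/2}+(a/r)^{1/12}\big\}.
\end{equation}
Let $y=rx$ and $y'=(q_j(y_j))_j$. On $\Omega$, both lie in $[0,r']^d$, where $r'=(M+1)r$. Apply
inclusion--exclusion to $C_n(e^{-y})=P_n\{Y>y'\}$ and to $e^{-\ell(y)}$. The terms with
$|I|=1$ differ by at most $1/n$, so
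\begin{equation}\label{ie}
C_n(e^{-y})-e^{-\ell(y)}=\sum_{|I|\ge2}(-1)^{|I|}Z_I(y')+G(y')-G(y)+O(1/n),
\end{equation}
where $G(y):=e^{-\ell(y)}-1+\sum_j(1-e^{-y_j})$. Call a term \emph{negligible} if the
expectation on $\Omega$ of its supremum in $x$ is at most $r$ times the right side of
(\ref{key}). The term $O(1/n)$ is negligible. So are the terms with $|I|\ge3$, by Lemma
\ref{L2}(i) and the bound $H_I(r')\le K(r^3+ar)$.

\step{The increment of $G$} The function $G-\Delta$ is $Kr$-Lipschitz on $[0,r']^d$. Its
increment is $O(r\xi(r))$, which is negligible. Choose $B=Kar$ with $B\ge1/n$ and
$\Delta\le B$ on $[0,r']^d$. We change one coordinate at a time. As a function of that
coordinate, $\Delta$ is concave, nonnegative and nondecreasing. Its chord slope between $y_j$
and $y_j'$ is therefore at most $\min(1,B/y_j)$. Hence
\[
\sup_x|\Delta(y')-\Delta(y)|\le K\sum_{k\ge0}2^{-k}\xi(r\wedge2^kB).
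\]
The expectation of this bound is at most $K\sqrt{ar/n}$, which is negligible.

\step{The oscillation of $Z_{ij}$} Cut the set $\{Y_i\vee Y_j\le r'\}$ into strips of width
$\Theta=Mr(nr)^{-1/3}$, once in each of the two directions, and call these strips $B_k$. On
$\Omega$, $|Z_{ij}(y')-Z_{ij}(y)|\le8\max_kZ^*(B_k)$. By (\ref{pair}),
$P(B_k)\le K(\Theta+a)r$ and $\sum_kP(B_k)\le Kr^2$. Lemma \ref{L2}(i) gives
\[
E\max_kZ^*(B_k)\le\Big\{\sum_kEZ^*(B_k)^4\Big\}^{1/4}
\le\frac{Kr}{\sqrt n}\Big\{(nr)^{-1/3}+\frac ar+\frac1{nr^2}\Big\}^{1/4}.
\]
This is negligible, since $n^{-1/2}\le Ka$.

Both terms on the left of (\ref{ie}) lie in $[1-2dr,1]$, so taking logarithms multiplies their
difference by $1+O(r)$. Also, $E\sup_x|Z_{ij}(rx)|\le Kr/\sqrt n$. This proves (\ref{key}), and
shows that
\begin{equation}\label{crude}
E(\|\wh\ell_r-\ell\|_\infty;\Omega)\le Kn^{-1/2}
\end{equation}
over the same range of $r$.

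\step{Averaging} At $r=r_0$, (\ref{crude}) shows that the preliminary estimate of $\delta$ has
error $O_P(n^{-1/2})$. Since $\lambda_n(\cdot)$ is $\sqrt n$-Lipschitz,
$\wh\lambda-\lambda=O_P(1)$. Note also that $r_0e^{-\wh\lambda}\ge1/n$. Then (\ref{crude})
gives $\|\wh\ell-\ell\|_\infty=O_P(n^{-1/2})$. It also shows that the integral of
$\|\wh\ell_r-\ell\|_\infty$ against $\mu$ between $r_0e^{-\wh\lambda}$ and $a$ is
$O_P(n^{-1/2})$. Integrating (\ref{key}) over $[a,r_0]$, we find, uniformly in $x$,
\[
\wh\lambda\,\{\wh\ell(x)-\ell(x)\}=-\sum_{i<j}(P_n-P)\varphi_{ij,x}+O_P(n^{-1/2}).
\]

Let $\delta\to0$, so that $\lambda\to\infty$. By Lemma \ref{L3}, the covariances of the
functions $\lambda^{-1/2}\sum_{i<j}\varphi_{ij,x}$ converge uniformly to those of $\mathbb G$,
which are continuous. Each $\varphi_{ij,x}$ is a fixed monotone function of
$\min(x_i/y_i,x_j/y_j)$. For each pair, these functions therefore form a VC-subgraph class of
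bounded index. The envelope $\lambda^{-1/2}\varphi_{ij,\one_D}$ has a bounded second moment and
is at most $\lambda^{-1/2}/a=o(\sqrt n)$. These facts are the continuity, entropy and Lindeberg
conditions of the central limit theorem for triangular arrays of processes
\citep[Theorem 2.11.1]{VW}. As $\mathbb G$ is symmetric, (a) follows.

\medskip\noindent(b) The function $\lambda_n(\cdot)$ is nonincreasing, and (a) holds along
every sequence. So the maximal risk of $\wh\ell$ has upper limit at most
$E\,\mathsf L(\|\mathbb G\|_\infty)$.

For the lower bound, apply Lemma \ref{L4} with $\lambda=\lambda_n(\delta_n)$ and
$\varrho=\delta_n/d^2$. The assumption on $\delta_n$ gives $t/\varrho\to0$ and
$\log(1/(\varrho+t))\sim\lambda$. Since $k_{ij,x}\le2$, we have $\delta(C^h)\le\delta_n$ for
large $n$. By (\ref{Ch}),
\[
\sqrt{n\lambda}\,\{\ell^h(x)-\ell^0(x)\}=-\sum_{i<j}\int k_{ij,x}h_{ij}\,dw.
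\]
Fix a finite set $S\subset[0,1]^d$, and let $h$ range over the span of the arrays
$(k_{ij,x}\one_{[\eta,1-\eta]})_{i<j}$, $x\in S$. These experiments are asymptotically normal.
By the H\'ajek--Le Cam theorem \citep[Theorem 3.11.5]{VW}, the lower limit of the minimax risk
is at least the minimax risk in the limiting Gaussian shift, namely
\[
E\,\mathsf L\Big(\max_{x\in S}\Big|\sum_{i<j}\int_\eta^{1-\eta}k_{ij,x}\,dW_{ij}\Big|\Big).
\]
Let $\eta\to0$, and then let $S$ increase to a dense set.\done

\pf{Theorem \ref{E}} Let $A_{ij}(t):=\ell(t\one_{\{i\}}+(1-t)\one_{\{j\}})$. The Kendall
coefficient of the pair is $\int_0^1t(1-t)A_{ij}^{-1}\,dA_{ij}'$ \citep{GKR}. Put
\[
\tau^*:=\sum_{i<j}\int_0^1t(1-t)\,dA'_{ij}=2\sum_{i<j}\int_0^1(1-A_{ij})\,dt.
\]
Since $\max(1/2,1-\delta)\le A_{ij}\le1$, we have
$\tau^*\le\tau\le\tau^*/\max(1/2,1-\delta)$. The function $1-A_{ij}$ is concave and equals
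$\chi_{ij}/2$ at $1/2$. Hence $\delta\le\sum_{i<j}\chi_{ij}\le2\tau^*$.

For every $w$, $2\int_0^1\min\{t/w,(1-t)/(1-w)\}\,dt=1$. Theorem \ref{C}(a) therefore gives,
whenever $\delta\to0$,
\[
\{n\lambda_n(\delta)\}^{1/2}\Big(\sum_{i<j}\wh\tau_{ij}-\tau^*\Big)\tod N\big(0,d(d-1)/2\big).
\]
As $\lambda_n(0)=\frac12\log n$, the null limit follows.

Take any sequence of copulas in $\mathscr A_n$. Passing to a subsequence, either
$\sqrt n\,\tau\to\infty$ or $\sqrt n\,\tau$ is bounded. In the first case
$\mathbf S_n\to\infty$ in probability, because $\|\wh\ell-\ell\|_\infty=O_P(n^{-1/2})$. In the
second case $\delta=O(n^{-1/2})$, $\lambda_n(\delta)\sim\frac12\log n$ and $\tau^*\sim\tau$. In
both cases the lower limit of the power is at least $\Phi(\gamma-z_\alpha)$.

For the converse, apply Lemma \ref{L4} with $\varrho=0$, $\lambda=\frac12\log n$ and
\[
h_{ij}=\gamma\{d(d-1)/2\}^{-1/2}(1-2\eta)^{-1}\one_{[\eta,1-\eta]}.
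\]
Then $\tau(C^h)\ge\tau^*=t\sum_{i<j}\int h_{ij}$, so that $C^h\in\mathscr A_n$. Moreover,
$\|h\|^2=\gamma^2/(1-2\eta)$. By the Neyman--Pearson lemma, the upper limit of the power of any
test of asymptotic level $\alpha$ at $C^h$ is at most $\Phi(\|h\|-z_\alpha)$. Let
$\eta\to0$.\done

\pf{Theorem \ref{F}} Put $\theta=\gamma n^{-(d-1)/d}$. Let $\beta_{d,T}$ be the optimal power
for $\mathbf Q_0$ against $\mathbf Q_\gamma$ when only the points in $(0,T]$ are observed. By
martingale convergence, $\beta_{d,T}\uparrow\beta_d(\gamma)$. Up to a constant, the
log-likelihood ratio on $(0,T]$ is the sum of $\phi_T$ over the points. Its law has no atom
except at $0$. So for $T$ large, the test that rejects above $c_T$ has level $\alpha$ and power
$\beta_{d,T}$.

\step{Attainment} Let $C\in\mathscr B_n$. Among the shocks that hit all of $D$, split off a
mass $\theta r$, and apply the Harris inequality to the remaining shocks. This gives
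\[
H(r)\ge H_*(r):=1-e^{-\theta r}+e^{-\theta r}(1-e^{-(1-\theta)r})^d .
\]
Here $H_*$ is a distribution function, and $nH_*(sn^{-1/d})\to\gamma s+s^d$. Under
independence, $nH(sn^{-1/d})\to s^d$.

Thus the points $V_k^\circ:=n^{1/d}\max_jY_{kj}$ converge in law to $\mathbf Q_0$ under
independence. Under $C$, they can be coupled to lie to the left of points whose law does not
depend on $C$ and converges to $\mathbf Q_\gamma$. By Lemma \ref{L2}(ii),
$\xi(2Tn^{-1/d})=o_P(n^{-1/d})$. By (\ref{rank}), it follows that $|V_k-V_k^\circ|=o_P(1)$,
uniformly in $C$ and in all $k$ with $V_k\wedge V_k^\circ\le T$. Since $\phi_T$ is
nonincreasing, the level tends to $\alpha$ and the minimal power has lower limit at least
$\beta_{d,T}$.

\step{The upper bound on the power} Fix $\eta\in(0,1/2)$, and write $z=\max_jx_j$ and
$z_B=\max_{j\in B}x_j$. Take shocks on $(0,\infty)^d$ with intensity function
\[
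g_D(x)=\frac{\theta\,z^{1-d}}{d(1-\eta)^{d-1}}\,\one\{\min_jx_j\ge\eta z\},
\]
and complete the marginals by shocks with a single finite coordinate. The resulting copula has
$\chi=\theta$, so it belongs to $\mathscr B_n$. In (\ref{dens}) we have
$\ell=|x|+O(\theta|x|)$, $g_{\{j\}}=1+O(\theta)$, and $g_B\le K\theta z_B^{1-|B|}$ for
$2\le|B|<d$.

Let $\pi$ be a partition other than $\{D\}$ and the partition into singletons. Let $G_\pi$ be
the product of $\theta z_B^{1-|B|}$ over its blocks with $|B|\ge2$. The inequality
$(\sqrt{u+v}-\sqrt u)^2\le\min(v,v^2/u)$ gives
\[
\int\Big(\sqrt f-\sqrt{e^{-|x|}(1+g_D)}\Big)^2dx\le
K\theta^2+K\sum_\pi\int\min(G_\pi,G_\pi^2)\,e^{-|x|}dx .
\]
If $\pi$ has at least two such blocks, then $\int G_\pi e^{-|x|}dx$ factorizes and is
$O(\theta^2)$. Suppose that it has one, of size $k<d$. Splitting the integral at
$z_B=\theta^{1/(k-1)}$ gives $O(\theta^{k/(k-1)}\log(1/\theta))$. All these terms are
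$o(\theta^{d/(d-1)})=o(1/n)$.

Let $\tilde f$ be the probability density that equals $e^{-|x|}(1+g_D)$ on
$\{z\le Tn^{-1/d}\}$ and is proportional to $e^{-|x|}$ elsewhere. The proportionality factor is
$1+O(1/n)$, and
\[
n\int_{z>Tn^{-1/d}}g_D^2\,dx\le KT^{2-d},
\]
with $K$ independent of $\eta$ and $T$. Hence the $n$-samples from $f$ and $\tilde f$ are
within total variation distance $KT^{1-d/2}+o(1)$.

For testing $e^{-|x|}$ against $\tilde f$, the observations in $\{z\le Tn^{-1/d}\}$ are
sufficient. After multiplication by $n^{1/d}$, they converge in total variation to a Poisson
process on $[0,T]^d$. Its intensity is $1$ under the null hypothesis. Under $\tilde f$, its
intensity tends in $L^1$ to $1+\gamma z^{1-d}/d$ as $\eta\to0$. For these two intensities the
values of $z$ are sufficient, and their laws are $\mathbf Q_0$ and $\mathbf Q_\gamma$
restricted to $(0,T]$. So the minimal power of any test has upper limit at most
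$\beta_{d,T}+KT^{1-d/2}$. Letting $T\to\infty$ completes the proof.\done

\end{document}
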